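# Lower Bounds for Tree-by-Tree Selection and Two-Stage Estimation of Persistent Gaussian Copula-linked D-vines

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula-linked univariate D-vines (CuDvine) are fitted from ranks, by tree-by-tree BIC selection and a two-stage MLE. This paper determines how much serial dependence these procedures tolerate when the components are first-order Gaussian copula chains. Let $T$ be the sample size, $\rho\ge1/2$ the lag-one parameter and $\tau=1/(1-\rho)$. Suppose BIC compares the Gaussian family with the $t$ family, with no upper limit on the degrees of freedom. Its error probability tends to $0$ if $\tau\ll\log T$, to $1/2$ if $\log T\ll\tau\le T^{1/3-\epsilon}$, and to $1$ if $\tau\ge T^{1/3+\epsilon}$. BIC therefore needs a sample that is exponentially large in $\tau$, and we find the constant in the exponent. For two components with a common $\tau=T^{\alpha}$, $0<\alpha<1$, and a Gaussian link with fixed positive correlation, the two-stage MLE of that correlation has root mean squared error $T^{\max(-1/2,\,\alpha-1)+o(1)}$. Neither failure is forced by the unknown margins. Order patterns estimate the link at rate $T^{-1/2}$ uniformly in the persistence, and as $\rho\to1$ they separate the Gaussian chain from a $t$ chain with fixed degrees of freedom using a bounded sample.

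*Keywords*: D-vine, BIC, pseudo-likelihood, ranks, persistence, two-stage maximum likelihood estimation

## 1 Introduction

Copula models for time series leave the marginal distributions unspecified, so they are usually fitted from ranks. The CuDvine of Zhao, Shi and Zhang (2018) is a multivariate model of this kind. Each component follows a stationary D-vine (uDvine), and a further copula links the innovations. The pair copulas are chosen tree by tree with BIC, and the parameters are estimated in two stages. The authors prove asymptotic normality of their estimator. In their Remark 2 they expect selection to be consistent, by analogy with the independent case of Hobæk Haff (2013), and leave its analysis open.

The existing theory fixes the model and lets the sample grow. Chen and Fan (2006) treat first-order chains, and Nagler, Krüger and Min (2022) treat stepwise estimation of general stationary vines. For independent data, Chen and Fan (2005) show that ranks turn likelihood ratio limits into weighted chi-squares, and Grønneberg and Hjort (2014) show that they invalidate the usual derivation of AIC. Closest to our question, Chen, Wu and Yi (2009) construct an efficient sieve estimator for first-order chains and report simulations in which the two-stage estimator performs poorly under strong dependence. To our knowledge, no earlier result determines how the sample size must grow with the persistence of the series.

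In this paper, we answer that question for the first-order Gaussian CuDvine. This submodel is geometrically ergodic, and the Gaussian and $t$ families both belong to the candidate pools of Zhao et al. A lower bound here limits any uniform guarantee for their procedures.

We make two contributions. For selection, we find the limiting error probability of BIC, with transitions at $\tau\asymp\log T$ and $\tau=T^{1/3+o(1)}$. For estimation, we find the error exponent of the two-stage MLE of the link, with a transition at $\tau=T^{1/2+o(1)}$. In both cases we give a rank procedure that avoids the failure. Our results do not contradict consistency at a fixed parameter. They show that it can take exponentially long to set in.

Section 2 describes the model and the procedures. Section 3 states the results, Section 4 evaluates the limit formula, and Section 5 concludes. All proofs are in the supplementary material that follows the references.

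## 2 The Gaussian CuDvine

### 2.1 Model specification

A Gaussian uDvine(1) is an unknown strictly increasing transformation $\{Y_t\}$ of the stationary chain
$$Z_t=\rho Z_{t-1}+\sigma e_t,\qquad \sigma=\sqrt{1-\rho^2},\qquad e_t\overset{i.i.d.}{\sim}N(0,1).$$
Its relaxation time is $\tau=1/(1-\rho)$. We allow $\rho$ to depend on $T$ and, except in Section 3.3, assume $1/2\le\rho<1$. A bivariate Gaussian CuDvine consists of two such series whose innovation pairs are i.i.d. normal with correlation $\gamma$.

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Let $\hat F(z)=(T+1)^{-1}\sum_{t\le T}1(Z_t\le z)$. The normal scores $\hat Z_t=\Phi^{-1}(\hat F(Z_t))$ depend only on the ranks of $Y_1,\dots,Y_T$.

### 2.2 Selection and two-stage estimation

Let $c_{r,\eta}$ be the density of the $t$ copula with correlation $r\in(-1,1)$ and $\nu=1/\eta\ge2$ degrees of freedom. The value $\eta=0$ gives the Gaussian copula. The pseudo-log-likelihood of the first tree is
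$$L(r,\eta)=\sum_{t=2}^T\log c_{r,\eta}\big(\hat F(Z_{t-1}),\hat F(Z_t)\big).$$
Let $\hat r$ be the largest maximizer of $L(\cdot,0)$. BIC prefers the $t$ family when
$$\Lambda_T=2\Big\{\sup_{r,\eta}L(r,\eta)-L(\hat r,0)\Big\}>\log T .$$
Denote the probability of this event under the Gaussian uDvine(1) by $P_T(\rho)$. The tree-by-tree procedure never revisits the first tree. Hence, with any pool containing these two families, it selects a wrong model with probability at least $P_T(\rho)$.

To estimate the link, one computes the residuals $\hat\varepsilon_t=(\hat Z_t-\hat r\hat Z_{t-1})/\sqrt{1-\hat r^2}$ separately for each component. The two-stage MLE $\hat\gamma$ maximizes the Gaussian copula likelihood of the pairs $(\Phi(\hat\varepsilon_{t1}),\Phi(\hat\varepsilon_{t2}))$. We set $\hat\gamma=\pm1$ if the two residual vectors are equal or opposite.

## 3 Selection and Estimation under Persistence

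### 3.1 Tree-by-tree selection

Define
$$\kappa(\rho)=1+\frac{3\rho^4(1+\rho^4)}{(8+6\rho^2)(1-\rho^4)},\qquad\text{so that}\quad\kappa(\rho)\sim\frac{3\tau}{28}\ \text{ as }\rho\to1 .$$

**Theorem 1.** *Let $T\to\infty$, let $\rho=\rho_T\in[1/2,1)$ be any sequence, and fix $\epsilon>0$.*

1. *$P_T(\rho)\ge\bar\Phi\big(\sqrt{\log T/\kappa(\rho)}\big)-o(1)$.*
2. *If $\tau\le T^{1/3-\epsilon}$, then $P_T(\rho)=\bar\Phi\big(\sqrt{\log T/\kappa(\rho)}\big)+o(1)$. Moreover $\Lambda_T/\kappa(\rho)\to\max(N,0)^2$ in distribution, where $N\sim N(0,1)$.*
3. *If $\tau\ge T^{1/3+\epsilon}$, then $P_T(\rho)\to1$.*

The two transitions have different causes. The empirical margin has an error of order $\sqrt{\tau/T}$, which makes the size of the increments appear to depend on the level of the series. The $t$ copula fits this artefact and gains order $\tau$ in likelihood whenever its sign is favourable. The second transition comes from the extreme ranks. The two largest normal scores differ by about $(\log T)^{-1/2}$, whereas a true increment is about $\tau^{-1/2}$. Ranking thus creates outliers, and these always favour the $t$ copula.

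**Corollary 1.** *Fix $0<p<1/2$. Let $T_p(\rho)$ be the least integer such that $P_T(\rho)\le p$ for all $T\ge T_p(\rho)$. As $\rho\to1$,*
$$T_p(\rho)=\exp\left\{\Big(\frac3{28}+o(1)\Big)\frac{\Phi^{-1}(1-p)^2}{1-\rho}\right\}.$$

This follows from part 2, applied along sequences with $\log T\sim(1-\epsilon)\kappa\,\Phi^{-1}(1-p)^2$ and with $\log T\ge(1+\epsilon)\kappa\,\Phi^{-1}(1-p)^2$.

**Remark 1:** The number $\kappa$ is the factor by which ranking inflates the variance of the score for $\eta$. For independent pairs from the same copula, the variance formula of Genest, Ghoudi and Rivest (1995) gives the factor $1+3\rho^4(1+\rho^4)/(16+12\rho^2)\le17/14$. The analogy with independent data therefore gives no warning of Corollary 1.

**Remark 2:** The theorem concerns the full $t$ family, whose closure contains the Gaussian family. It does not cover implementations that put a fixed cap on $\nu$.

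### 3.2 The two-stage MLE

**Theorem 2.** *Consider the bivariate Gaussian CuDvine with fixed $0<\gamma<1$ and a common $\rho$, where $\tau=T^{\alpha+o(1)}$ and $0<\alpha<1$. There are $c,C>0$ such that, for large $T$,*
$$\frac{c\,\tau}{T\log T}\le\gamma-E\hat\gamma\le\frac{\tau(\log T)^C}{T}.$$
*Moreover $\{E(\hat\gamma-\gamma)^2\}^{1/2}=T^{\max(-1/2,\,\alpha-1)+o(1)}$. If $\alpha<1/2$, then $\sqrt T(\hat\gamma-\gamma)\to N(0,(1-\gamma^2)^2)$ in distribution.*

In this submodel, the root-$T$ accuracy established by Zhao et al. thus extends to every $\alpha<1/2$, and fails in mean square for every $\alpha>1/2$. The bias understates the cross-sectional dependence.

### 3.3 Procedures based on order patterns

One might suspect that ranks of a persistent series simply carry too little information. We show otherwise using order patterns. Their use for Gaussian processes is well established (Kedem, 1994; Bandt and Shiha, 2007). What we need is uniformity in the persistence.

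For two sequences of signs let $K(a,b)=\sin(\frac\pi2\,\mathrm{avg}_t\,a_tb_t)$. Let $\chi_{ti}$ be the sign of $Y_{ti}-Y_{t-1,i}$. Define $\tilde\rho_i$ as $1+2K(\chi_{ti},\chi_{t+1,i})$, truncated to $[0,1]$, and set
$$\tilde\gamma=\frac{K(\chi_{t1},\chi_{t2})}{\psi(\tilde\rho_1,\tilde\rho_2)},\qquad
\psi(\rho_1,\rho_2)=\frac{\sqrt{(1+\rho_1)(1+\rho_2)}\,(2-\rho_1-\rho_2)}{2(1-\rho_1\rho_2)},\qquad\psi(1,1)=1 .$$
For a single series, let $\tilde\pi$ be the frequency of the pattern $Y_{t+1}<Y_{t+2}<Y_{t+3}<Y_t$. Let $\pi_G(\rho)$ be its probability under the Gaussian chain, extended continuously to $\rho=1$. The *pattern rule* selects the $t$ family when $\tilde\pi>\pi_G(\tilde\rho)+T^{-1/4}$.

**Theorem 3.**

1. *In the bivariate Gaussian CuDvine with $|\gamma|<1$, we have $E(\tilde\gamma-\gamma)^2\le C_\gamma/T$ for all $\rho_1,\rho_2\in[0,1)$.*
2. *Under a Gaussian uDvine(1), the pattern rule errs with probability at most $CT^{-1/2}$ for all $\rho\in[0,1)$.*
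3. *Under a $t$ uDvine(1) with fixed $\nu<\infty$, its error probability tends to zero as $T\to\infty$ and $\rho\to1$, at any relative speed.*

## 4 Numerical Illustration

Table 1 evaluates the limit formula of Theorem 1. The entries are not simulated frequencies. At $\rho=0.7$, the first-tree value used in the selection experiments of Zhao et al., the inflation is barely visible.

| $\rho$ | $\kappa(\rho)$ | $T=10^3$ | $T=10^6$ | $T$ giving 0.05 |
|---|---|---|---|---|
| 0.70 | 1.11 | 0.006 | 0.0002 | 20 |
| 0.90 | 1.74 | 0.023 | 0.002 | 110 |
| 0.95 | 2.78 | 0.058 | 0.013 | $2\times10^3$ |
| 0.98 | 5.98 | 0.141 | 0.064 | $1\times10^7$ |
| 0.99 | 11.33 | 0.217 | 0.135 | $2\times10^{13}$ |

*Table 1: Values of $\bar\Phi(\sqrt{\log T/\kappa(\rho)})$.*

## 5 Conclusion

We studied the rank-based procedures for CuDvine on persistent first-order Gaussian components. BIC needs a sample exponential in the relaxation time to reject the unrestricted $t$ family reliably. The two-stage MLE of the link needs a roughly quadratic sample to attain the root-$T$ rate. Order patterns avoid both requirements, so these costs come from plugging in the empirical margins. The thresholds for other families and for higher trees remain open.

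---

# Supplementary Material

Put $n=T-1$, $\ell=\log T$ and $R=5\sqrt\ell$. We write $a\prec b$ for $|a|\le C\ell^Cb$, with $C$ independent of $T$ and $\rho$. "With high probability" (w.h.p.) means with probability $1-O(T^{-5})$. Note that $\sigma^2\asymp1/\tau$ and $\kappa\asymp\tau$.

Let $(x_t,y_t)=(Z_{t-1},Z_t)$, with law $\mu$. We also use the coordinates $(x,e)$, where $e=(y-\rho x)/\sigma$. Under $\mu$ these are independent standard normals. Hats denote the same quantities computed from $\hat Z$. W.h.p. all $|Z_t|$ and $|e_t|$ are at most $R$, and then $|y_t-x_t|\le2\sigma R$.

We use three standard Gaussian facts (Janson, 1997).

- Polynomials of bounded degree in Gaussian variables have comparable $L^2$ and $L^4$ norms.
- The maximal correlation of two jointly Gaussian vectors is their first canonical correlation.
- If $Z'=\gamma Z+\sqrt{1-\gamma^2}Z''$ with $Z''$ an independent copy of $Z$, then $EF(Z)F(Z')=\sum_k\gamma^kEF_k^2$, where $F_k$ is the $k$th chaos component of $F$ (Mehler's formula).

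## S1 Ranks of a persistent chain

**Lemma 1.** *Let $\tau\le T$ and fix $K$. For a Borel set $G\subset\mathbb R^2$, let $N(G)$ count the pairs $(x_t,y_t)$ in $G$. With probability $1-O(T^{-K})$,*
$$N(G)-n\mu(G)\prec\sqrt{BT\mu(G)}+B .$$
*Here $B=\tau$ in general, and $B=\sqrt\tau$ if one coordinate of $G$ is confined to an interval of length $\sigma$.*

*Proof.* Cut time into blocks of length $m=\lceil C\tau\ell\rceil$. By Pinsker's inequality, the $\beta$-mixing coefficient at lag $k$ is $O(\rho^k)$. So the odd blocks may be treated as independent at a total variation cost $O(T^{-K})$, and likewise the even blocks. Each block count is at most $m\prec\tau$.

From any state, the expected number of visits to an interval of length $\sigma$ in the next $m$ steps is at most
$$B_0=\sum_{k\le m}\sigma(1-\rho^{2k})^{-1/2}\le C\sigma(\tau+m)\prec\sqrt\tau .$$
By Markov's inequality and the strong Markov property, a block has more than $j\lceil2B_0+1\rceil$ visits with probability at most $2^{-j}$.

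In both cases the block counts can therefore be truncated at a level $B'\prec B$ with negligible error. A truncated count has variance at most $B'$ times its mean. Bernstein's inequality gives the claim. ∎

The extreme ranks need a different argument. The *depth* $k_t$ of $Z_t$ is its rank counted from the nearer end of the sample.

**Lemma 2.** *If $\sigma R\le1$, with no upper bound on $\tau$, then w.h.p., for all $t$,*
$$\hat Z_t-\hat Z_{t-1}\prec\sigma+k_t^{-1/2}+k_{t-1}^{-1/2}.$$

*Proof.* Partition the line into windows $J=(b-\sigma,b]$. Let $N_J$ be the number of observations in $J$. Let $K_J$ be one plus the smaller of the numbers above and below $J$. We first show that
$$N_J\prec\sqrt{K_J}+\sigma K_J. \tag{1}$$

Fix an integer $1\le m\le m_0=\lfloor1/(\sigma R)\rfloor$. Call a visit to $J$ a success if the chain then stays above $b$ until it has made $m^2$ steps or exceeded $R$. Let $G_k$ be the sum of the next $k$ innovations. Since $1-\rho\le\sigma^2$, the displacement after $k$ steps is at least $\sigma(G_k-k/m)$ until the chain exceeds $R$. So success follows if $G_k-k/m>1$ for $1\le k\le m^2$.

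This event has probability at least $c/m$. Indeed, require $G_1\ge3$. A Brownian motion with drift $-1/m$ started at $1$ stays positive for time $m^2$ with probability at least $c/m$, by scaling and the reflection formula.

The outcome of a visit is known by the next visit. Apply Chernoff's bound, with a union bound over $m\le T$, the number of visits and the time of the first visit. W.h.p., whenever $N_J\ge Cm\ell$, at least $cN_J/m$ of the first $N_J-1$ visits succeed. Their excursions are disjoint and lie within the sample. Hence at least $cmN_J$ observations lie above $J$, and by symmetry the same holds below. Taking $m=\min(m_0,\lfloor N_J/(C\ell)\rfloor)$ proves (1), which is trivial if $N_J<C\ell$.

By (1), depths in $J$ lie between $K_J$ and $K_J+N_J\prec K_J$. Adjacent normal scores at depth $k$ differ by at most $C/k$. The gaps belonging to observations in $J$ thus sum to at most $CN_J/K_J\prec\sigma+K_J^{-1/2}$. The observations between $Z_{t-1}$ and $Z_t$ occupy at most $2R+2$ windows, and all have depth at least $\min(k_{t-1},k_t)$. Summing over these windows completes the proof. ∎

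We also record two deterministic facts. First, the two largest normal scores differ by at least $c/\sqrt\ell$. Hence
$$|\hat Z_t-\hat Z_{t-1}|\ge c/\sqrt\ell\quad\text{for a pair containing the sample maximum.} \tag{2}$$

Second, with $a=\mathrm{avg}(\hat x^2+\hat y^2)$ and $b=\mathrm{avg}\,\hat x\hat y$, the Gaussian likelihood equation is
$$(1+\hat r^2)(b-\hat r)=\hat r(a-2). \tag{3}$$
Comparing sums with integrals shows that $\mathrm{avg}\,\hat x^2$ and $\mathrm{avg}\,\hat y^2$ are $1+O(\ell/T)$. Equation (3) gives
$$1-\hat r=\frac{a-2b}2-\frac{(a-2)(1-\hat r)^2}{2(1+\hat r^2)},\qquad
\mathrm{avg}\,\hat\varepsilon^2=1+\frac{(a-2)(1-\hat r^2)}{2(1+\hat r^2)}+\frac{\mathrm{avg}(\hat y^2-\hat x^2)}2 .$$
Therefore
$$1-\hat r=\{\tfrac12+O(\ell/T)\}\,\mathrm{avg}(\hat y-\hat x)^2,\qquad\mathrm{avg}\,\hat\varepsilon^2=1+O(\ell/T). \tag{4}$$

Now let $\tau\le T^{1-\epsilon}$, and define
$$D=\hat F-\Phi,\qquad\delta(z)=\Phi^{-1}(\hat F(z))-z,\qquad w(z)=\sqrt{\tau/(T\phi(z))}.$$
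The *bulk* is $\mathcal B=\{w\le\ell^{-C_0}\}=[-z_0,z_0]$, for a large constant $C_0$. Thus $\phi(z_0)\prec\tau/T$. A time $t$ is a bulk time if $x_t,y_t\in\mathcal B$, and an *edge* time otherwise. Put $\bar w=w(x)+w(y)$.

**Lemma 3.** *If $\tau\le T^{1-\epsilon}$, the following hold w.h.p.*

*(a) For $z,z'\in\mathcal B$ with $|z-z'|\le h\le\sigma/R$, and $w=w(z)$,*
$$\delta(z)\prec w,\qquad\delta(z)-D(z)/\phi(z)\prec w^2,\qquad\delta(z)-\delta(z')\prec\sigma\big(\sqrt{h/\sigma}\,w+w^2\big).$$
*For $z_0\le|z|\le R$ we have $D(z)\prec\tau/T$. The sample maximum exceeds $z_0$.*

*(b) At bulk times, $\hat e_t-e_t\prec\bar w_t$ and $|\hat e_t-e_t|\le1$. Also $\sum_{\rm bulk}\bar w_t^2\prec\tau$.*

*(c) The number of edge times is $\prec\tau$, and $\sum_{\rm edge}|\hat e_t|^p\prec\tau^{p/2}$ for each fixed $p\ge2$.*

*(d) $\sum_t\{(\hat x_t-x_t)^2+(\hat e_t-e_t)^2\}\prec\tau$, and $(1-\hat r)\tau-1\prec\sqrt{\tau/T}$.*

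*Proof.* Apply Lemma 1 to tails and short intervals with endpoints on a grid of mesh $1/T$, and interpolate by monotonicity. On $[-R,R]$, the density $\phi$ changes by a bounded factor over distance $\sigma/R$. We obtain
$$D(z)\prec\phi(z)(w+w^2),\qquad D(z)-D(z')\prec\sigma\phi(z)\big(\sqrt{h/\sigma}\,w+w^2\big).$$
Now $\delta(z)=\Xi(z,D(z)/\phi(z))$, where $\Xi(z,u)$ solves $\int_0^\Xi\exp(-zs-s^2/2)\,ds=u$. For $|z|\le R$ and $|u|\le c/R$, we have $\Xi=u+O(Ru^2)$, $\partial_u\Xi=O(1)$ and $\partial_z\Xi=O(u^2)$. This gives the estimates in (a). The logarithmic powers in the bulk estimates do not depend on $C_0$. For large $C_0$ we get $1-\hat F(z_0)\ge\bar\Phi(z_0)/2>1/(T+1)$, so the maximum exceeds $z_0$.

For (b), write $\hat e-e=\{\delta(y)-\delta(x)+(1-\rho)\delta(x)\}/\sigma$ and join $x$ to $y$ by $O(R^2)$ steps of length $\sigma/R$. Then (a) gives $\hat e-e\prec\bar w$, and the bound is at most $1$ for large $C_0$. An interval of length $\sigma/R$ near $z$ holds $\prec T\sigma\phi(z)+\sqrt\tau$ observations. Summing over $\prec\sqrt\tau$ such intervals gives $\sum_{\rm bulk}\bar w_t^2\prec\tau$.

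The count in (c) follows from Lemma 1. If $\sigma R\le1$, Lemma 2 gives $\hat e_t\prec1+\sqrt\tau(k_t^{-1/2}+k_{t-1}^{-1/2})$. Each depth occurs at most twice, so the moment bound follows. If $\sigma R>1$, then $\tau\prec1$ and the bound is immediate.

The first part of (d) follows from (a)–(c). The Gaussian vector $((y_t-x_t)/\sigma)_t$ has a covariance matrix of bounded operator norm, so w.h.p. its length is within $O(\sqrt\ell)$ of $\sqrt{2n(1-\rho)}/\sigma$. Ranking changes that length by $\prec\sqrt\tau$. Now use (4). ∎

## S2 The $t$ likelihood near unit correlation

Reparametrize by $r=\tanh(\operatorname{artanh}\rho-v)$ and put
$$f(x,e;v,\eta)=\log\sigma+\log c_{r,\eta}(\Phi(x),\Phi(y)),\qquad y=\rho x+\sigma e .$$
From now on $L(v,\eta)=\sum_tf(\hat x_t,\hat e_t;v,\eta)$, which leaves $\Lambda_T$ unchanged. Let $\hat v$ correspond to $\hat r$. Let $\Pi$ denote a bound of the form $C(1+|x|+|y|)^C$, and let $H_k$ be the monic Hermite polynomials.

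**Lemma 4.** *The function $f$ extends smoothly to $\sigma=0$ and $\eta=0$, and has the following properties for $0\le\sigma\le\sqrt3/2$.*

*(a) For bounded $v$, $|f|\le\Pi(1+e^2)$. Its derivatives of order $j=1,2$ in $(v,\eta)$ are bounded by $\Pi\exp\{C\eta(x^2+y^2)\}(1+e^2)^{j+1}$.*

*(b) At $(v,\eta)=(0,0)$, the scores $g=\partial_vf$ and $s=\partial_\eta f$ are*
$$g=\rho H_2(e)-\sigma xe,$$
$$4s=\rho^2H_4(e)-3\rho\sigma xH_3(e)+(2-3\rho^2)H_2(x)H_2(e)+\rho\sigma H_3(x)e. \tag{5}$$

*(c) For independent standard normal $x$ and $e$, the function $Ef$ has its unique maximum at $(0,0)$. Its Hessian there is $-\mathrm{diag}(1+\rho^2,I)$, where $I=1+3\rho^2/4$.*

*Proof.* Let $q(z)$ be the $t_\nu$ quantile at $\Phi(z)$. Following Wallace (1959), define the odd increasing function $A(z)$ by $1+\eta q^2=\exp(\eta A^2)$. A change of variables gives
$$\bar\Phi(z)=\int_{A(z)}^\infty b_\eta\,\lambda(\eta u^2)\phi(u)\,du,\qquad\lambda(u)=\sqrt{u/(1-\exp(-u))},$$
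where $b_\eta$ is the normalizing constant. The function $\lambda$ is smooth with bounded derivatives, and $1\le\lambda(u)\le\sqrt{1+u}$. So $b_\eta$ and $A$ are smooth for $\eta\in[0,1/2]$. By Mills' ratio, $|A|\le C(1+|z|)$, and $\phi(z)/\phi(A)$ is polynomially bounded. Implicit differentiation then bounds every derivative of $A$ by a polynomial in $z$. Consequently every derivative of $q$ is bounded by a polynomial times $\exp(C\eta z^2)$.

The formula for the $t$ density reads
$$f=-2\log b_\eta+\log(\cosh v-\rho\sinh v)-\frac{1+2\eta}{2\eta}\log(1+\eta\zeta^2)+\frac{1+\eta}2A(y)^2-\frac\eta2A(x)^2, \tag{6}$$
where
$$\zeta=\frac{q(y)-rq(x)}{\sqrt{(1-r^2)(1+\eta q(x)^2)}}
=\frac{\{q(y)-\rho q(x)\}\cosh v+\{q(x)-\rho q(y)\}\sinh v}{\sigma\sqrt{1+\eta q(x)^2}}.$$
We have $(1-\rho)/\sigma=\sigma/(1+\rho)$ and
$$\frac{q(y)-q(x)}\sigma=\Big(e-\frac{\sigma x}{1+\rho}\Big)\int_0^1q'(x+u(y-x))\,du .$$
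Thus $\zeta$ is smooth at $\sigma=0$. It and its parameter derivatives are bounded by $\Pi\exp\{C\eta(x^2+y^2)\}(1+|e|)$.

The derivative bounds in (a) now follow from $\eta^{-1}\log(1+\eta u)=\int_0^u(1+\eta u')^{-1}du'$. The bound on $f$ follows from $\eta^{-1}\log(1+\eta u\exp(\eta M))\le M+u$ for $M,u\ge0$.

At $\eta=0$ we have $\partial_\eta b_\eta=-1/4$, $\partial_\eta A=z/4$ and $\partial_\eta q=(z^3+z)/4$. Differentiating (6) gives $g$ and
$$4s=e^4-5e^2+2+2e^2x^2+3y^2-2x^2-e(y^3-\rho x^3)/\sigma .$$
Substituting $y=\rho x+\sigma e$ gives (5).

For (c), $\exp(f)\phi(y)$ is a conditional density of $e$ given $x$. At $\sigma=0$ it is a rescaled $t_{\nu+1}$ density, or a normal one if $\eta=0$. For every $\sigma$ it coincides with $\phi(e)$ only at $(0,0)$. The Kullback–Leibler inequality gives the unique maximum.

For $\sigma>0$, the margins of $(x,y)$ are standard normal under every parameter. So for small $\eta$ the bounds in (a) are uniformly integrable, and the information identity holds. It extends to $\sigma=0$ by continuity. Hermite orthogonality gives $Eg^2=1+\rho^2$, $Egs=0$ and $Es^2=I$. ∎

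## S3 The score computed from ranks

Define
$$S=\partial_\eta L(0,0),\qquad S^\circ=\sum_t\Big\{s(x_t,e_t)+\frac{\rho^2}8H_4(Z_t)\Big\},\qquad W=\sum_{\rm edge}\hat e_t^4 .$$

**Lemma 5.** *Let $\tau\le T^{3/5}$ and put $\mathcal R=T^{-1/40}\sqrt{T\tau}+\tau^{3/2}$. W.h.p.,*
$$S-S^\circ-\frac{\rho^2}4W\prec\mathcal R,\qquad\partial_vL(0,0)-\sum_t\{g(x_t,e_t)-\rho H_2(Z_t)\}\prec\mathcal R .$$
*Moreover $S^\circ/\sqrt{TI\kappa}\to N(0,1)$ in distribution.*

*Proof.* By (5) and Lemma 3(c), ranking changes the edge terms of $\sum s$ by $\rho^2W/4$, with an error $\prec\tau^{3/2}$. For the bulk terms, view $s$ as a function of $(x,y)$ and put
$$\Psi(x,y)=s(x+\delta(x),y+\delta(y))-s(x,y).$$

*Replacing the sum by an integral.* Partition $\mathcal B^2$ into squares of side $h\asymp\sigma T^{-1/20}$. Let $G$ be the union of those meeting $\{|e|\le R\}$. There are $M\prec\sqrt\tau\,T^{1/10}$ of them, and $\int_G\bar w^2d\mu\prec\tau/T$.

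In the coordinates $(x,e)$, the polynomial $s$ has bounded coefficients. The displacement caused by ranking is $\prec\bar w$ throughout $G$, as in Lemma 3(b). Hence $\Psi\prec\bar w$. By Lemma 3(a), the oscillation of $\Psi$ on a square is $\prec T^{-1/40}\bar w+\bar w^2$.

Apply Lemma 1 to all squares at once. Lemma 3(b) and the Cauchy–Schwarz inequality give
$$\sum_{\rm bulk}\Psi(x_t,y_t)-n\int_G\Psi\,d\mu\ \prec\ T^{-1/40}\sqrt{T\tau}+\tau+\sqrt{\sqrt\tau\,TM}\sqrt{\tau/T}+M\sqrt\tau\ \prec\ \mathcal R .$$

*Evaluating the integral.* Taylor's formula in $(x,e)$ gives $\Psi=s_x\delta(x)+s_y\delta(y)$ with an error $\prec\bar w^2$. Here $s_x,s_y\prec\sqrt\tau$ are the partial derivatives in $(x,y)$. Replacing $\delta$ by $D/\phi$ changes $n\int_G\Psi\,d\mu$ by $\prec\tau^{3/2}$.

In the $s_x$ term, extending the domain to $\mathcal B\times\mathbb R$ has the same cost, since $\mu(G^c)\prec\tau/T$ and Gaussian tails beyond $R$ are negligible. The $s_y$ term is symmetric. From (5),
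$$E(s_x\mid x)=-\rho^2H_3(x)/4,$$
and the same holds for $y$ because the $t$ copula is exchangeable. Lemma 3(a) lets us extend $\mathcal B$ to $[-R,R]$. Up to an error $\prec\mathcal R$, the bulk sum is therefore
$$-\frac{n\rho^2}2\int_{-R}^RD(z)H_3(z)\,dz .$$
Integration by parts turns this into $(\rho^2/8)\sum_tH_4(Z_t)$, with an error $\prec1$. The proof for $g$ is identical, using $E(g_x\mid x)=\rho x$. Its edge terms are $\prec\tau$.

*Normality.* We have $E(s\mid x)=E(s\mid y)=0$. By the Markov property in both time directions, the terms $s(x_t,e_t)$ are uncorrelated with each other and with every $H_4(Z_u)$. Also $EH_4(Z_t)H_4(Z_u)=24\rho^{4|t-u|}$. A block of $m\gg\tau$ terms of $S^\circ$ thus has variance
$$(1+o(1))\,m\Big\{I+\frac{3\rho^4(1+\rho^4)}{8(1-\rho^4)}\Big\}=(1+o(1))\,mI\kappa .$$
Use blocks of length $T^{4/5}$ separated by gaps of length $T^{7/10}$. As in Lemma 1, the blocks may be treated as independent, and so may the gaps. The gaps are negligible. Each block sum is a Gaussian polynomial of degree four, so Lyapunov's condition holds. ∎

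## S4 Proof of Theorem 1

It suffices to argue along subsequences, so assume that $\sigma$ converges. Put $\tilde S=\partial_\eta L(\hat v,0)$.

**Step 1: the score at the Gaussian fit.** Let $\tau\le T^{2/5}$. The average of a bounded function of $(x_t,e_t)$ has variance $O(\tau/T)$. With Lemma 3(d), this shows that the empirical law of $(\hat x_t,\hat e_t)$ converges weakly, in probability, to the standard bivariate normal law.

By Lemma 3(b,c), $\mathrm{avg}|\hat e|^{9/2}=O_P(1)$. Deterministically, $\mathrm{avg}\exp\{(\hat x^2+\hat y^2)/8\}=O(1)$. So averages of polynomials of degree at most four converge to their normal expectations.

At $\eta=0$, both $\partial_v^2f$ and $\partial_v\partial_\eta f$ are such polynomials, with coefficients continuous in $(\sigma,v)$. Lemma 3(d) gives $\hat v\to0$, and Lemma 5 gives $\partial_vL(0,0)=O_P(\sqrt{T\tau})$. By Lemma 4(c), $\hat v=O_P(\sqrt{\tau/T})$. The limiting Hessian is diagonal, so
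$$\tilde S=S+o_P(\sqrt{T\tau})=S^\circ+\rho^2W/4+o_P(\sqrt{T\tau}). \tag{7}$$

**Step 2: localizing the $t$ fit.** Let $\tau\le T^{1/3-\epsilon}$. Now $\mathrm{avg}|\hat e|^{6+\epsilon}=O_P(1)$. By Lemma 4(a) and Hölder's inequality, $L/T$ converges to $Ef$ uniformly on compact parameter sets. Its Hessian converges uniformly on a fixed neighbourhood of $(0,0)$ in $\{\eta\ge0\}$. Pass to a subsequence along which these convergences, and that of the empirical law, are almost sure.

We show that $L/T\to-\infty$ along any parameter sequence with $|v|\to\infty$. Put $\omega=(1-r^2)/\sigma^2$. Since $\eta\le1/2$, (6) gives
$$f\le-\tfrac12\log\omega-\log(1+\zeta^2/2)+C(1+y^2).$$
This settles the case $\omega\to\infty$. If $\omega$ is bounded, then $1-|r|\le\omega\sigma^2$. On bounded sets of $(x,e)$ we therefore have
$$\sqrt\omega\,|\zeta|\ge c|y\mp x|/\sigma-C\omega\sigma,$$
with the upper sign when $r\ge0$. Both $(\hat y-\hat x)/\sigma$ and $\hat y+\hat x$ have nondegenerate normal limiting empirical laws. Two cases remain.

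- If $\omega\to0$, then $\sqrt\omega|\zeta|\ge c$ for three quarters of the pairs. Hence $L/T\le\frac14\log\omega+C\to-\infty$.
- If $\omega$ stays away from $0$, then $|v|\to\infty$ forces $r<0$ and $\sigma\to0$. Hence $|\zeta|\to\infty$ for three quarters of the pairs, and again $L/T\to-\infty$.

By Lemma 4(c), the global maximizer of $L$ tends to $(0,0)$ in probability.

**Step 3: proof of part 2.** Expand $L$ about $(\hat v,0)$, where its gradient is $(0,\tilde S)$. On a shrinking neighbourhood containing the maximizer, the Hessian is $-T\{\mathrm{diag}(1+\rho^2,I)+o_P(1)\}$. Bounding $L$ above and below by quadratics, and maximizing over $\eta\ge0$, gives
$$\Lambda_T=(1+o_P(1))\max(\tilde S,0)^2/(TI).$$
Here $W\prec\tau^2\le T^{-3\epsilon/2}\sqrt{T\tau}$. By (7) and Lemma 5, $\tilde S/\sqrt{TI\kappa}\to N(0,1)$. This proves part 2. The error in the last display is multiplicative, so the case $\ell/\kappa\to0$ is included.

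**Step 4: a lower bound on the gain.** Apply Lemma 4(a) with $\hat r$ in place of $\rho$ and $v=0$. Whenever $\hat r\ge1/2$, for $0\le\eta\le1/\ell$,
$$\Lambda_T/2\ge\eta\tilde S-C\ell^C\eta^2\sum_t(1+\hat\varepsilon_t^2)^3. \tag{8}$$

Suppose $T^{1/4}\le\tau\le T^{3/5}$. By Lemma 3, the sum in (8) is $\prec T+\tau^3$. The sample maximum is outside the bulk, so (2) gives $W\ge c\tau^2/\ell^2$. For fixed $a>0$, consider the event
$$\tilde S\ge a\big(\sqrt{T\tau}+\tau^2/\ell^2\big). \tag{9}$$
Insert this lower bound in (8) and optimize over $\eta$. The optimal $\eta$ is below $1/\ell$, and we get
$$\Lambda_T\ge c\,\ell^{-C}\frac{T\tau+\tau^4}{T+\tau^3}=c\,\ell^{-C}\tau>\ell .$$

If $\tau\le T^{2/5}$, then (7) and Lemma 5 show that (9) has probability at least $1/2-O(a)-o(1)$ for small $a$. Letting $a\downarrow0$ gives $P_T\ge1/2-o(1)$.

If $T^{1/3+\epsilon}\le\tau\le T^{3/5}$, then Lemma 3 gives $\hat v\prec\sqrt{\tau/T}$, and hence $\tilde S-S\prec\sqrt{\tau/T}\,(T+\tau^2)$. This error, $\mathcal R$ and $\sqrt{T\tau}$ are all smaller than $\tau^2$ by a power of $T$. So $\tilde S=(\rho^2/4+o_P(1))W$. For small $a$, (9) then holds with probability tending to one.

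**Step 5: the range $\tau\ge T^{3/5}$.** Lemma 2 and (4) give $1-\hat r\prec T^{-3/5}$ w.h.p. By (2), $Q=\max_t\hat\varepsilon_t^2\ge T^{3/5}\ell^{-C}$. Thus $V=\sum_t\hat\varepsilon_t^4\ge Q^2\gg T$.

For any correlation of at least $1/2$, (5) and Young's inequality give $s\ge e^4/32-C(1+x^4)$. Using this at $\hat r$ gives $\tilde S\ge V/64$. The sum in (8) is at most $CQV$. Taking $\eta=\ell^{-C'}/Q$ with $C'$ large yields
$$\Lambda_T\ge c\,\ell^{-C'}V/Q\ge c\,\ell^{-C'}Q>\ell .$$

Steps 4 and 5 prove part 3. Part 1 follows from part 2 when $\tau\le T^{1/4}$, from Step 4 when $T^{1/4}\le\tau\le T^{2/5}$, and from part 3 otherwise. ∎

## S5 Proof of Theorem 2

Primes refer to the second component. Let $\mathbf u(Z)=\hat\varepsilon/\|\hat\varepsilon\|\in\mathbb R^n$. The second-stage likelihood equation has the form (3), with $a-2=O(\ell/T)$ by (4). Hence, deterministically,
$$\hat\gamma=\langle\mathbf u(Z),\mathbf u(Z')\rangle+O(\ell/T). \tag{10}$$

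The vector $\hat\varepsilon$ is a positive multiple of $\hat e+(\rho-\hat r)\hat x/\sigma$. By Lemma 3(d), this vector is w.h.p. within distance $\prec\sqrt\tau$ of $e=(e_t)$. So $\mathbf d=\mathbf u-e/\sqrt n$ satisfies
$$\|\mathbf d\|^2\prec\tau/T\ \text{ w.h.p.},\qquad E\|\mathbf d\|^2\prec\tau/T. \tag{11}$$

*The bias.* The components share $\rho$, so $Z'=\gamma Z+\sqrt{1-\gamma^2}Z''$ with $Z''$ an independent copy of $Z$. The map $\mathbf u$ is odd and has unit length. Mehler's formula gives
$$\gamma-E\langle\mathbf u(Z),\mathbf u(Z')\rangle=\sum_{k\ge3,\ k\text{ odd}}(\gamma-\gamma^k)E\|\mathbf u_k\|^2 .$$
Since $e$ is linear in $Z$, we have $\mathbf u-\mathbf u_1=\mathbf d-\mathbf d_1$. The sum thus lies between $\gamma(1-\gamma^2)$ and $\gamma$ times $E\|\mathbf d-\mathbf d_1\|^2$. The upper bound on the bias follows from (10) and (11).

For the lower bound, we show that $\mathbf d$ has a spike that its linear part cannot reproduce. The vector $\mathbf d_1$ is centred Gaussian, and its variances sum to $\prec\tau/T$. So the deterministic set $\mathcal J$ of coordinates with variance above $\tau/(T\ell^3)$ has size $\prec1$. W.h.p., all other coordinates of $\mathbf d_1$ are $O(\sqrt{\tau/(T\ell^2)})$.

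Let $t^*$ be the time of the sample maximum. By Lemma 3(a),
$$P(t^*\in\mathcal J\cup\{1\})\le(|\mathcal J|+1)\bar\Phi(z_0)+o(1)\to0 .$$
When $t^*\ge2$, (2) shows that w.h.p. coordinate $t^*$ of $\mathbf d$ is at least $c\sqrt{\tau/(T\ell)}$. Hence $E\|\mathbf d-\mathbf d_1\|^2\ge c\tau/(T\ell)$. This dominates the error in (10).

*The fluctuations.* Put $\bar e=e/\|e\|$ and $\mathbf b=\mathbf u-\bar e$. Then $\|\mathbf b\|^2\prec\tau/T$ w.h.p. Both $\mathbf u$ and $\bar e$ are unit vectors, so $\langle\mathbf b,\bar e\rangle=-\|\mathbf b\|^2/2$.

We have $e'=\gamma e+\sqrt{1-\gamma^2}e''$ with $e''$ independent of $\mathbf b$. It follows that $\langle\mathbf b,\bar e'\rangle\prec\|\mathbf b\|^2+\|\mathbf b\|/\sqrt T\prec\tau/T$. The same bound holds for $\langle\bar e,\mathbf b'\rangle$ and $\langle\mathbf b,\mathbf b'\rangle$. Thus
$$\hat\gamma-\langle\bar e,\bar e'\rangle\prec\tau/T$$
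w.h.p., and by boundedness also in $L^2$.

The statistic $\langle\bar e,\bar e'\rangle$ is the uncentred sample correlation of $n$ independent normal pairs. It has mean squared error $O(1/T)$ and is asymptotically $N(\gamma,(1-\gamma^2)^2/T)$. Together with the lower bound on the bias, this proves the remaining claims. ∎

## S6 Proof of Theorem 3

Let $\Delta_{ti}$ be the standardized increments of $Z_{ti}$, and put $a_i=1-\rho_i$. We have $EZ_{t1}Z_{t2}=\gamma\sigma_1\sigma_2/(1-\rho_1\rho_2)$. Direct calculation gives
$$E\Delta_{ti}\Delta_{t+1,i}=-a_i/2,\qquad E\Delta_{t1}\Delta_{t2}=\gamma\psi(\rho_1,\rho_2),\qquad|E\Delta_{ti}\Delta_{t+k,j}|\le a_j\rho_j^{k-1}\quad(k\ge1).$$
The last bound sums to one over $k$, whatever the persistence.

The correlation matrix of three consecutive increments of one series is smooth and nonsingular for $\rho\in[0,1]$. The correlation of $\Delta_{t1}$ and $\Delta_{t2}$ is at most $|\gamma|$ in absolute value, because each is linear in its own innovations. So the canonical correlations between time shifts of these vectors are uniformly summable. Every average of a bounded function of them therefore has variance $O(1/T)$, uniformly in $\rho_1,\rho_2$.

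For a standard normal pair with correlation $r$, the product of the signs has mean $(2/\pi)\arcsin r$. Also
$$\psi=\frac{\sqrt{(1+\rho_1)(1+\rho_2)}}{2\{1-a_1a_2/(a_1+a_2)\}}$$
is Lipschitz and at least $1/2$ on $[0,1]^2$. This proves part 1. The orthant probability $\pi_G$ is smooth on $[0,1]$, so $E\{\tilde\pi-\pi_G(\tilde\rho)\}^2\le C/T$. Chebyshev's inequality proves part 2.

For part 3, transform the margin to $t_\nu$. The chain becomes
$$X_t=\rho X_{t-1}+\sigma\sqrt{(\nu+X_{t-1}^2)/(\nu+1)}\;\xi_t,\qquad\xi_t\overset{i.i.d.}{\sim}t_{\nu+1}.$$
As $\rho\to1$, three consecutive increments, divided by a common positive factor, differ from the corresponding $\xi$'s by $o_P(1)$. So each sign and pattern indicator agrees with that of the random walk with steps $\xi_t$, with probability tending to one. By stationarity and the law of large numbers for that walk, $\tilde\rho\to1$ and
$$\tilde\pi\to\pi_\nu=P(\xi_2>0,\ \xi_3>0,\ \xi_1+\xi_2+\xi_3<0)$$
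in probability, however $T\to\infty$ and $\rho\to1$.

It remains to show that $\pi_\nu>\pi_G(1)$. The $\xi_i$ are normal given independent random variances. Let $p_1,p_2,p_3$ be these variances divided by their sum. The trivariate orthant formula and exchangeability give
$$\pi_\nu=\frac18-\frac1{6\pi}E\sum_{i=1}^3\arcsin\sqrt{p_i},$$
and $\pi_G(1)$ is the value at $p_i\equiv1/3$.

On the boundary of the simplex the sum equals $\pi/2$, which is less than $3\arcsin(1/\sqrt3)$. At an interior critical point the numbers $p_i(1-p_i)$ coincide. Since $p_i+p_j<1$, this forces $p_i\equiv1/3$. The centre is thus the unique maximizer. For finite $\nu$ the $p_i$ are almost surely unequal, so $\pi_\nu>\pi_G(1)$. ∎
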